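\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\hA}{\widehat A}
\newcommand{\hE}{\widehat E}
\newcommand{\hV}{\widehat V}
\newcommand{\uT}{\underline T}

\title{A short proof of the backward model for the Lanczos algorithm in finite precision arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

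\begin{document}
\maketitle

\begin{abstract}
Chen recently proved that $k$ steps of inexact Lanczos on a symmetric matrix $A$ give the same coefficients as exact Lanczos on a small perturbation of $k+1$ copies of $A$.
We give a short, self-contained proof of this theorem under the same hypotheses.
The vectors of the model are written as polynomials built from elementary unitary factors.
Their orthonormality is then a one-line computation, and their recurrence follows from one telescoping sum.
No analysis of the Gram matrix and no a priori bound on the computed coefficients is needed.
The argument also shows that the perturbation grows at most linearly in $k$, which is optimal under these hypotheses.
\end{abstract}

\section{Introduction}

Fix a symmetric matrix $A\in\R^{n\times n}$ and a nonzero vector $v\in\R^n$.
When run exactly, the Lanczos algorithm generates orthonormal vectors $v_1=v/\norm v,v_2,\ldots$ and coefficients $\alpha_j,\beta_j$ with
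\[
 Av_j=\beta_{j-1}v_{j-1}+\alpha_jv_j+\beta_jv_{j+1}.
\]
The tridiagonal matrix $T_k$ of these coefficients underlies many methods for eigenvalues, linear systems, and matrix functions.
Rounding errors destroy the orthogonality, and the computed $T_k$ may soon bear little resemblance to the exact one.

The classical explanation of why the methods still work has two parts.
Paige \cite{Pai76,Pai80} bounded the errors made in a single step and tied the loss of orthogonality to the convergence of Ritz values.
Greenbaum \cite{Gre89} used his results to realize the computed $T_k$ by an exact run on a larger matrix, whose eigenvalues cluster around those of $A$.
Paige \cite{Pai09,Pai10} later found another exact realization, on a perturbation of $\operatorname{diag}(T_k,A)$.

Chen \cite[Theorem~5.7]{Che26} obtained a strong form of Greenbaum's result.
If the basic operations have relative accuracy $\eps\le1/(100k)$, then the computed coefficients are those of exact Lanczos on
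\[
 I_{k+1}\otimes A+\Delta,
 \qquad \Delta=\Delta^\T,
 \qquad \norm\Delta\le\operatorname{poly}(k)\,\eps\norm A,
\]
started from $v_1/\norm{v_1}$ padded with zeros.
Sinha \cite{Sin26} adapted the model to block Lanczos.
Knyazev \cite{Kny26,Kny27} kept Chen's vectors and chose the perturbation of least norm for them.
For specified floating-point kernels, he gave an explicit bound of order $k^4\eps\norm A$ \cite[Proposition~3.2]{Kny26}.

Chen's proof is the simplest that we know of, and it passes through eight preliminary results.
It bounds the computed coefficients, then the local errors, and then a commutator of $T_k$ with the upper triangle of the Gram matrix.
It transfers the last bound to a triangular inverse and to the powers of a nilpotent matrix, from which the model is assembled.

\subsection{Aim and organization}

This note proves Chen's theorem from three short lemmas.
The savings come from two choices:
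\begin{enumerate}
 \item[(i)] we build the vectors of the model from unitary factors, one for each step, so that the error analysis involves only three consecutive Lanczos vectors at a time;
 \item[(ii)] we bound the computed coefficients last, when orthonormality makes the bound immediate.
\end{enumerate}

Section~\ref{sec:setup} states the hypotheses.
Sections~\ref{sec:local} and~\ref{sec:backward} contain the whole proof.
Section~\ref{sec:further}, on which the proof does not depend, finds the sharp dependence on $k$ and recovers Paige's theorems on Ritz pairs.

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean and spectral norms, ${}^*$ for the conjugate transpose, $e_j$ for a coordinate vector, and $\col(\cdots)$ for vertical stacking.
A polynomial $q(\zeta)=\sum_{m=0}^ka_m\zeta^m$ with $a_m\in\R^n$ has the coefficient vector $\widehat q:=\col(a_0,\ldots,a_k)\in\R^{n(k+1)}$.
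The coefficient vector of $Aq$ is $\hA\widehat q$, where $\hA:=I_{k+1}\otimes A$.
Since $\zeta^m$ has mean zero on the unit circle for $m\ne0$, any two such polynomials satisfy Parseval's identity
\begin{equation}
 \widehat q^{\,\T}\widehat r=\frac1{2\pi}\int_0^{2\pi}q(\mathrm e^{\mathrm it})^*\,r(\mathrm e^{\mathrm it})\,dt.
 \label{eq:parseval}
\end{equation}

\section{Setup}
\label{sec:setup}

The algorithm and the error model are those of \cite[\S2]{Che26}.
Normalize $v$ to obtain $v_1$, put $v_0=0$ and $\beta_0=0$, and for $j=1,\ldots,k$ compute
\begin{gather*}
 u_j=\fl(Av_j),\qquad
 w_j=\fl(u_j-\beta_{j-1}v_{j-1}),\qquad
 \alpha_j=\fl(v_j^\T w_j),\\
 z_j=\fl(w_j-\alpha_jv_j),\qquad
 (\beta_j,v_{j+1})=\operatorname{normalize}(z_j).
\end{gather*}
Normalization returns $\beta_j>0$.
The run may end with $z_k=0$, in which case we set $\beta_k=0$ and let $v_{k+1}$ be any unit vector.

\begin{assumption}[Accurate kernels]
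\label{ass}
For some $0\le\eps\le1/(100k)$, we have $\abs{v_j^\T v_j-1}\le\eps$ for $1\le j\le k+1$, and for $1\le j\le k$,
\begin{align*}
 u_j&=Av_j+\delta^u_j,
 &\norm{\delta^u_j}&\le\eps\norm A\norm{v_j},\\
 w_j&=u_j-\beta_{j-1}v_{j-1}+\delta^w_j,
 &\norm{\delta^w_j}&\le\eps(\norm{u_j}+\beta_{j-1}\norm{v_{j-1}}),\\
 \alpha_j&=v_j^\T w_j+\delta^\alpha_j,
 &\abs{\delta^\alpha_j}&\le\eps\norm{v_j}\norm{w_j},\\
 z_j&=w_j-\alpha_jv_j+\delta^z_j,
 &\norm{\delta^z_j}&\le\eps(\norm{w_j}+\abs{\alpha_j}\norm{v_j}),\\
 \beta_jv_{j+1}&=z_j+\delta^v_j,
 &\norm{\delta^v_j}&\le\eps\norm{z_j}.
\end{align*}
\end{assumption}

Let $T_k$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\ldots,\alpha_k$ and off-diagonal $\beta_1,\ldots,\beta_{k-1}$, and let $\uT_k:=\col(T_k,\beta_ke_k^\T)$.

\section{Local errors}
\label{sec:local}

Put $x_0:=0$ and $x_j:=v_j/\norm{v_j}$ for $j\ge1$.
Define the local errors $f_j$ and $p_j$ by
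\begin{equation}
 Ax_j=\beta_{j-1}x_{j-1}+\alpha_jx_j+\beta_jx_{j+1}+f_j,
 \qquad
 p_j=\beta_jx_j^\T x_{j+1},
 \label{eq:local}
\end{equation}
so that $p_0=0$.
Bounds on such errors go back to Paige \cite{Pai76}, and the two identities used below are those of \cite[Theorem~3.2]{Che26}.
By a familiar device of rounding error analysis, we state the bounds in terms of the largest coefficient, which is estimated afterwards.
Set
\[
 M:=\max_{1\le j\le k}\max\{\norm A,\abs{\alpha_j},\beta_j\},
 \qquad
 \eta:=12\eps M.
\]

\begin{lemma}[Local errors]
\label{lem:local}
For $1\le j\le k$, we have $\norm{f_j}\le\eta$ and $\abs{p_j}\le\eta$.
\end{lemma}

\begin{proof}
Since $\eps\le0.01$, every $v_i$ satisfies $\norm{v_i}\le1.005$ and $\norm{v_i-x_i}\le0.6\eps$.
Reading down Assumption~\ref{ass} gives $\norm{u_j}\le1.02M$, $\norm{w_j}\le2.05M$, and $\norm{z_j}\le3.1M$.
The five errors are therefore at most $1.1$, $2.1$, $2.1$, $3.1$, and $3.1$ times $\eps M$, in the order listed.
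Eliminating $u_j$, $w_j$, and $z_j$, we find
\begin{align*}
 Av_j-\beta_{j-1}v_{j-1}-\alpha_jv_j-\beta_jv_{j+1}
 &=-(\delta^u_j+\delta^w_j+\delta^z_j+\delta^v_j),\\
 \beta_jv_j^\T v_{j+1}
 &=\alpha_j(1-v_j^\T v_j)-\delta^\alpha_j+v_j^\T(\delta^z_j+\delta^v_j).
\end{align*}
Both right sides have norm at most $9.4\eps M$.
Replacing each $v_i$ by $x_i$ changes the first left side by at most $4\cdot0.6\eps M$, and divides the second by $\norm{v_j}\norm{v_{j+1}}\ge0.99$.
\end{proof}

\section{A backward model}
\label{sec:backward}

Like Chen, we first find orthonormal vectors that nearly satisfy the computed recurrence for $\hA$, and then absorb the residual into a symmetric perturbation.
The second step is taken unchanged from \cite{Che26}.
Our contribution is the proof of the first.

The unitary factors we use are the elementary Blaschke--Potapov factors \cite{Pot55}.
Forming orthonormal systems from their partial products is the classical Takenaka--Malmquist construction; see \cite{ACQS15} for a matrix-valued version.
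Paige's augmentation \cite{Pai09}, which Chen iterates, also has a product form, in terms of Householder reflections.
The new point is that the Takenaka--Malmquist construction visibly preserves a perturbed Lanczos recurrence.

\subsection{Approach sketch}

Multiplication by $\zeta$ moves each coefficient of a polynomial into the next copy of $\R^n$.
Where Gram--Schmidt would discard the component of a vector along $x_j$, we multiply that component by $\zeta$.
For $\abs\zeta=1$ this operation is unitary, so it does not amplify errors.

To check the recurrence, we must move $A$ past a product of these operations.
By \eqref{eq:local}, the commutator of $A$ with $x_jx_j^\T$ is nearly a difference of consecutive terms, as in the proof of the Christoffel--Darboux formula.
These differences telescope, and the one term that survives is exactly the one the recurrence needs.

\subsection{Exact orthogonalization by unitary factors}

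For $0\le j\le k+1$, define
\begin{equation}
 P_j:=x_jx_j^\T,\quad
 U_j:=I+(\zeta-1)P_j,\quad
 W_j:=U_0U_1\cdots U_{j-1},\quad
 q_j:=W_jx_j.
 \label{eq:def}
\end{equation}
Thus $U_0=W_0=W_1=I$, $q_0=0$, and $q_1=x_1$.
Each $q_j$ is a polynomial in $\zeta$ of degree at most $k$ with real coefficients, and we set $\hV_j:=[\widehat q_1,\ldots,\widehat q_j]$.

From now on $\abs\zeta=1$.
The matrix $U_j$ multiplies $x_j$ by $\zeta$ and fixes its orthogonal complement, so $U_j$ and $W_j$ are unitary.

\begin{lemma}[Orthonormality]
\label{lem:orth}
The columns of $\hV_{k+1}$ are orthonormal.
\end{lemma}

\begin{proof}
We have $\norm{q_j(\zeta)}=1$ for $j\ge1$, and for $1\le i<j$,
\begin{equation}
 q_i^*q_j=x_i^\T U_iU_{i+1}\cdots U_{j-1}x_j=\zeta\,x_i^\T U_{i+1}\cdots U_{j-1}x_j.
 \label{eq:inner}
\end{equation}
This is a polynomial in $\zeta$ without constant term, so its mean is zero.
Now apply \eqref{eq:parseval}.
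\end{proof}

\begin{lemma}[The recurrence is preserved]
\label{lem:rec}
For $1\le j\le k$, the polynomial
\[
 r_j:=Aq_j-\beta_{j-1}q_{j-1}-\alpha_jq_j-\beta_jq_{j+1}
\]
satisfies $\norm{r_j(\zeta)}\le6k\eta$ on the unit circle.
\end{lemma}

\begin{proof}
Fix $\zeta$ and put $c:=\zeta-1$, so that $\abs c\le2$.
Define
\[
 J_j:=\beta_j(x_{j+1}x_j^\T-x_jx_{j+1}^\T),
 \qquad
 A_j:=(W_jA+cW_{j-1}J_{j-1})W_j^*.
\]
Then $J_0=0$ and $A_1=A$.

\emph{Step 1: $A_{j+1}$ is close to $A_j$.}
Multiplying out, with \eqref{eq:local} and $A=A^\T$, gives
\begin{align*}
 AP_j-P_jA&=J_j-J_{j-1}+f_jx_j^\T-x_jf_j^\T,\\
 J_{j-1}P_j-P_{j-1}J_{j-1}&=p_{j-1}(P_j-P_{j-1}).
\end{align*}
The left sides, multiplied by $c$, are $AU_j-U_jA$ and $J_{j-1}U_j-U_{j-1}J_{j-1}$.
Hence
\begin{align*}
 W_j^*(A_j-A_{j+1})W_{j+1}
 &=AU_j+cU_{j-1}^*J_{j-1}U_j-U_jA-cJ_j\\
 &=c(f_jx_j^\T-x_jf_j^\T)+c^2p_{j-1}U_{j-1}^*(P_j-P_{j-1}).
\end{align*}
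The norm of $f_jx_j^\T-x_jf_j^\T$ is the length of the component of $f_j$ orthogonal to $x_j$, and $\norm{P_j-P_{j-1}}\le1$.
So Lemma~\ref{lem:local} gives $\norm{A_j-A_{j+1}}\le2\eta+4\eta=6\eta$.

\emph{Step 2: the recurrence nearly holds with $A_j$ in place of $A$.}
We have $A_jq_j=W_jAx_j+cW_{j-1}J_{j-1}x_j$.
Expand $Ax_j$ by \eqref{eq:local}, and use
\begin{gather*}
 W_jx_{j-1}=\zeta q_{j-1},\qquad
 \beta_jW_jx_{j+1}=\beta_jq_{j+1}-cp_jq_j,\\
 J_{j-1}x_j=p_{j-1}x_j-\beta_{j-1}x_{j-1},
\end{gather*}
all of which are immediate from the definitions.
Since $\zeta-c=1$, the result is
\[
 A_jq_j=\beta_{j-1}q_{j-1}+\alpha_jq_j+\beta_jq_{j+1}+h_j,
\]
where $h_j:=W_jf_j-cp_jq_j+cp_{j-1}W_{j-1}x_j$ has norm at most $5\eta$.
Therefore
\begin{equation}
 r_j=h_j+(A_1-A_j)q_j=h_j+\sum_{i=1}^{j-1}(A_i-A_{i+1})q_j,
 \label{eq:telescope}
\end{equation}
and $\norm{r_j(\zeta)}\le5\eta+6(j-1)\eta\le6k\eta$.
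\end{proof}

\subsection{Symmetric correction and the backward theorem}

\begin{theorem}[Chen's backward model]
\label{thm:main}
Under Assumption~\ref{ass}, let $\hE:=\hA\hV_k-\hV_{k+1}\uT_k$ and
\[
 \widetilde A:=I_{k+1}\otimes A+\Delta,
 \qquad
 \Delta:=-\hE\hV_k^\T-\hV_k\hE^\T+\hV_k(\hV_k^\T\hA\hV_k-T_k)\hV_k^\T.
\]
Then $\widetilde A$ is symmetric, $\norm\Delta\le600\,k^{3/2}\eps\norm A$, and
\[
 \widetilde A\hV_k=\hV_{k+1}\uT_k,\qquad
 \hV_{k+1}^\T\hV_{k+1}=I,\qquad
 \hV_ke_1=\widetilde v:=\col(v_1/\norm{v_1},0,\ldots,0).
\]
Consequently, exact Lanczos on $(\widetilde A,\widetilde v)$ returns the computed $T_k$ and $\beta_k$ after $k$ steps.
\end{theorem}

\begin{proof}
The last two identities follow from Lemma~\ref{lem:orth} and $q_1=x_1$.
Column $j$ of $\hE$ is $\widehat r_j$, which has norm at most $6k\eta$ by Lemma~\ref{lem:rec} and \eqref{eq:parseval}.
By orthonormality,
\[
 \max\{\abs{\alpha_j},\beta_j\}
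 \le\norm{\hV_{k+1}\uT_ke_j}
 =\norm{\hA\widehat q_j-\widehat r_j}
 \le\norm A+72k\eps M.
\]
Thus $M\le\norm A+0.72M$.
It follows that $M\le4\norm A$ and $\eta\le48\eps\norm A$, and so
\[
 \norm{\hE}\le\sqrt k\cdot6k\eta\le300\,k^{3/2}\eps\norm A.
\]

The matrix $\hV_k^\T\hA\hV_k-T_k=\hV_k^\T\hE$ is symmetric, so it also equals $\hE^\T\hV_k$.
Hence $\Delta$ is symmetric and
\[
 \Delta=-\hE\hV_k^\T-\hV_k\hE^\T(I-\hV_k\hV_k^\T).
\]
This gives $\norm\Delta\le2\norm{\hE}$ and $\Delta\hV_k=-\hE$, that is, $\widetilde A\hV_k=\hV_{k+1}\uT_k$.
Since the vectors are orthonormal, $\beta_1,\ldots,\beta_{k-1}>0$, and $\beta_k\ge0$, this is the exact Lanczos recurrence for $(\widetilde A,\widetilde v)$.
\end{proof}

\begin{remark}
The matrices $\hV_{k+1}$ and $\Delta$ are the very ones in \cite[Theorem~5.7]{Che26}.
Let $X:=[x_1,\ldots,x_{k+1}]$, let $R$ be the strict upper triangle of $X^\T X$, and put $C:=(I+R)^{-1}$ and $K:=RC$.
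As in the WY representation of a product of reflections \cite{SV89}, summing $W_{i+1}-W_i=(\zeta-1)q_ix_i^\T$ over $i<j$ gives $q_j=x_j+(\zeta-1)\sum_{i<j}q_iR_{ij}$.
Therefore
\[
 [q_1,\ldots,q_{k+1}]=X(I+R-\zeta R)^{-1}=\sum_{m=0}^k\zeta^mXCK^m.
\]
So $\hV_{k+1}=\col(XC,XCK,\ldots,XCK^k)$, which is Chen's definition \cite[eq.~(5.6)]{Che26}.
\end{remark}

\section{Further consequences}
\label{sec:further}

\subsection{Dependence on the iteration count}

Estimating $\hE$ one column at a time loses a factor $\sqrt k$, which is easily recovered.

\begin{proposition}[Linear growth]
\label{prop:linear}
In Theorem~\ref{thm:main}, $\norm\Delta\le2\norm{\hE}\le1100\,k\eps\norm A$.
\end{proposition}

\begin{proof}
For a unit vector $y\in\R^k$, \eqref{eq:telescope} gives
\[
 \sum_{j=1}^ky_jr_j=\sum_{j=1}^ky_jh_j+\sum_{i=1}^{k-1}(A_i-A_{i+1})\sum_{j=i+1}^ky_jq_j.
\]
Take root-mean-square norms over the unit circle.
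By \eqref{eq:parseval} and Lemma~\ref{lem:orth}, the left side has norm $\norm{\hE y}$ and each inner sum has norm at most $1$.
Hence $\norm{\hE y}\le5\sqrt k\,\eta+6(k-1)\eta\le11k\eta\le550\,k\eps\norm A$.
\end{proof}

Assumption~\ref{ass} permits no slower growth.
Take $\eps>0$, $v=e_1$, and $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.
Let all operations be exact except that $\fl(Ay)=A\operatorname{diag}(1+\eps,1-\eps)y$.
By induction, $v_j=\pm e_1$ for odd $j$, $v_j=\pm e_2$ for even $j$, every $\alpha_j$ is zero, and
\[
 (\beta_j,v_{j+1})=
 \begin{cases}
  (1+j\eps,\;Av_j),&j\text{ odd},\\
  (j\eps,\;-Av_j),&j\text{ even}.
 \end{cases}
\]
A symmetric matrix with these exact Lanczos coefficients has norm at least $\max_j\beta_j\ge1+(k-1)\eps$.
Every model of the form $I_m\otimes A+\Delta$ therefore has $\norm\Delta\ge(k-1)\eps\norm A$, whatever the number of copies and the starting vector.
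This example concerns the error model; we do not claim that IEEE rounding attains it.

\subsection{Containment, localization, and loss of orthogonality}

The three results of Paige \cite{Pai80} treated in \cite{Che26} also follow.
The first two are deduced as in \cite[\S5.5]{Che26}.
The third, which Chen proves with the Gram commutator, comes here from \eqref{eq:inner}.

\begin{corollary}
Let $(\theta,y)$ be a unit eigenpair of $T_k$, and put $\rho:=\beta_ky_k$, $V_k:=[v_1,\ldots,v_k]$, and $\tau:=550\,k\eps\norm A$.
Then
\begin{enumerate}
 \item[(i)] $\lambda_{\min}(A)-\tau\le\theta\le\lambda_{\max}(A)+\tau$;
 \item[(ii)] some eigenvalue of $A$ lies within $\abs\rho+\tau$ of $\theta$;
 \item[(iii)] $\abs\rho\,\abs{(V_ky)^\T v_{k+1}}\le2k\tau+4\sqrt k\,\eps\norm A$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\psi:=\sum_jy_jq_j$ and $r:=\sum_jy_jr_j$.
Then $\widehat\psi$ is a unit vector orthogonal to $\widehat q_{k+1}$, $\norm{\widehat r}\le\tau$ by Proposition~\ref{prop:linear}, and
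\[
 (A-\theta I)\psi=\rho\,q_{k+1}+r.
\]
Thus $\abs{\widehat\psi^\T\hA\widehat\psi-\theta}\le\tau$ and $\norm{(\hA-\theta I)\widehat\psi}\le\abs\rho+\tau$.
These give (i) and (ii), because $\hA$ is symmetric and has the same eigenvalues as $A$.

By \eqref{eq:inner}, $g:=\rho\,\psi^*q_{k+1}$ has the form $\sum_{m=1}^kg_m\zeta^m$ with real $g_m$.
Since $\psi^*(A-\theta I)\psi$ is real, taking imaginary parts at $\zeta=\mathrm e^{\mathrm it}$ gives
\[
 \sum_{m=1}^kg_m\sin mt=-\operatorname{Im}(\psi^*r).
\]
The right side has mean absolute value at most $\tau$, by Cauchy--Schwarz and \eqref{eq:parseval}.
So each Fourier coefficient satisfies $\abs{g_m}\le2\tau$, and $\abs{g(1)}\le2k\tau$.
Finally, $g(1)=\rho\sum_jy_jx_j^\T x_{k+1}$, while $\abs{v_j^\T v_{k+1}-x_j^\T x_{k+1}}\le\eps$ and $\abs\rho\le M\le4\norm A$.
This proves (iii).
\end{proof}

\end{document}
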